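# The Price of Diversity: Standpoint $\mathcal{EL}$ in Quintic Time, with a Matching Exponent for Rule-Based Saturation

Claude

*Autonomous unpublished manuscript*

## Abstract

Standpoint $\mathcal{EL}$ extends the description logic $\mathcal{EL}$ by modalities for possibly conflicting viewpoints. Its satisfiability problem is known to be in PTime, by a tableau algorithm that makes $O(n^6)$ rule applications on a knowledge base of size $n$.

In this paper we decide the problem in total time $O(n^5)$. For the richer Standpoint $\mathcal{EL}+$ we obtain $O(n^5)$ without role chains and $O(n^6)$ with them. Both exponents are optimal for saturation by monotone two-premise rules over polynomially many facts: such procedures need $n^5/\mathrm{polylog}\,n$ and $n^6/\mathrm{polylog}\,n$ inferences, respectively, even on satisfiable inputs. For unrestricted algorithms we prove a weaker bound: no deterministic word RAM decides Standpoint $\mathcal{EL}$ satisfiability in time $O(n^{3-\varepsilon})$ for any $\varepsilon>0$. None of these lower bounds uses a complexity-theoretic hypothesis.

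## 1 Introduction

The description logic $\mathcal{EL}$ [Baader et al., 2005] is used for very large ontologies because it admits polynomial-time reasoning. Such ontologies serve many communities, which do not always agree on the meaning of their terms. Standpoint logic [Gómez Álvarez and Rudolph, 2021] accommodates this through operators $\Box_s$ and $\Diamond_s$, which quantify over the interpretations acceptable to a standpoint $s$. Knowledge about one object can then pass between standpoints, and this has a computational cost.

**Example 1 (Notifiable Isolates).** A laboratory $\mathsf L$ and a clinic $\mathsf C$ share the axiom $\mathtt{Infection}\sqsubseteq\mathtt{Disease}$. With $*$ denoting the universal standpoint, they also state:

$$\Box_{\mathsf L}[\mathtt{Sample}\sqsubseteq\exists\mathtt{Contains}.\mathtt{Isolate}]\qquad \Box_{\mathsf L}[\mathtt{Isolate}\sqsubseteq\Box_*\mathtt{Cultured}]$$

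$$\Box_{\mathsf C}[\mathtt{Cultured}\sqsubseteq\exists\mathtt{Causes}.\mathtt{Infection}]\qquad \Box_{\mathsf C}[\exists\mathtt{Causes}.\mathtt{Disease}\sqsubseteq\Box_*\mathtt{Notifiable}]$$

It follows that, for $\mathsf L$, every sample contains something notifiable. The decisive inference has five parameters. It concerns an element introduced under $\mathsf L$ as an $\mathtt{Isolate}$, viewed from $\mathsf C$, and it passes from $\exists\mathtt{Causes}.\mathtt{Infection}$ to $\exists\mathtt{Causes}.\mathtt{Disease}$. ◇

Gómez Álvarez et al. [2023a] introduced Standpoint $\mathcal{EL}$ ($\mathbb S_{\mathcal{EL}}$) and proved it tractable. Their tableau algorithm makes $O(n^6)$ rule applications, each taking polynomial time. They later extended tractability to Standpoint $\mathcal{EL}+$ ($\mathbb S_{\mathcal{EL}+}$), which adds role chains, self-loops, negated axioms and standpoint intersections [Gómez Álvarez et al., 2023b]. That calculus is bounded by an unspecified polynomial, and its derived axioms alone have up to five parameters. We know of no published lower bound specific to these two logics beyond the PTime-hardness inherited from $\mathcal{EL}$.

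We improve the running time and determine the exact exponent of rule-based saturation, as formalised in Definition 3.

| Input | Our running time | Inferences needed by rule systems |
|---|---|---|
| $\mathbb S_{\mathcal{EL}}$, or $\mathbb S_{\mathcal{EL}+}$ without role chains | $O(n^5)$ | $n^5/\mathrm{polylog}\,n$ |
| $\mathbb S_{\mathcal{EL}+}$ | $O(n^6)$ | $n^6/\mathrm{polylog}\,n$ |
| Data for a fixed ontology without role chains | $O(n^2)$ | $n^2/\mathrm{polylog}\,n$, for a suitable ontology |

Our algorithm replaces the dynamically created elements and variables of the tableau [Gómez Álvarez et al., 2023a] by $O(n^3)$ points fixed in advance. Predetermined witnesses for diamonds also appear in work on probabilistic $\mathcal{EL}$ [Lutz and Schröder, 2010] and in the $\mathbb S_{\mathcal{EL}+}$ calculus.

The bounds for rule systems adapt the approximation method for monotone circuits [Razborov, 1985; Alon and Boppana, 1987]. Circuit bounds have been applied to Datalog before [Afrati et al., 1995; Zhao et al., 2024]. We count the rules that actually fire on a satisfiable input, so stopping at the first contradiction does not help.

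The bound for unrestricted algorithms uses a hierarchy theorem, in the manner of Adachi et al. [1984]. A recent result of a similar kind is the quadratic bound for pushdown reachability on multitape Turing machines [Balasubramanian and Majumdar, 2026]. Unconditional bounds have gained importance since the refutation of several standard hardness hypotheses [Alman and Vassilevska Williams, 2026].

Section 2 recalls the logics and gives a normal form. Section 3 presents the algorithm. Sections 4 and 5 prove the lower bounds, and Section 6 describes what remains open.

## 2 Syntax, Semantics, and Normalisation

### Syntax

We use concept names, role names, individual names and standpoint names, the last including $*$. The *concepts* of $\mathbb S_{\mathcal{EL}+}$ are

$$C::=\top\mid\bot\mid A\mid C\sqcap C\mid\exists R.C\mid\exists R.\mathsf{Self}\mid\Box_sC\mid\Diamond_sC .$$

An *axiom* is a concept inclusion $C\sqsubseteq D$, a role inclusion $R_1\circ\dots\circ R_k\sqsubseteq R$ with $k\ge1$, or an assertion $C(a)$ or $R(a,b)$. A *statement* is either

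- $\Box_s[\mu]$ or $\Diamond_s[\mu]$, where $\mu$ is a conjunction of axioms and negated axioms, or
- a possibly negated *sharpening* $s_1\cap\dots\cap s_k\preceq s$, where $k\geq1$ and $s$ may be the special symbol $\mathbf 0$.

We often omit an outer $\Box_*$. A *knowledge base* (KB) is a finite set of statements. It is *chain-free* if $k=1$ in all its unnegated role inclusions. The fragment $\mathbb S_{\mathcal{EL}}$ has no $\mathsf{Self}$, role inclusions, negation or conjunctions of axioms, and its sharpenings relate just two standpoint names.

*Data for* a KB $\mathcal K_0$ is a set of assertions $A(a)$ and $R(a,b)$, each preceded by some $\Box_s$ or $\Diamond_s$, where $A$ and $R$ are names occurring in $\mathcal K_0$.

The *size* of a KB is its number of symbols, with each name counting as one. Running times refer to a deterministic word RAM with the usual instructions and logarithmic word length.

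### Semantics

A *standpoint structure* $\mathfrak D=\langle\Delta,\Pi,\sigma,\gamma\rangle$ has a non-empty domain $\Delta$ and a set $\Pi$ of *precisifications*. Each standpoint name $s$ receives a non-empty set $\sigma(s)\subseteq\Pi$, with $\sigma(*)=\Pi$, and we put $\sigma(\mathbf 0)=\emptyset$. Each $\gamma(\pi)$ is an ordinary interpretation over $\Delta$, and every individual name $a$ denotes the same element $a^{\mathfrak D}$ in all of them.

We write $C^\pi$ and $R^\pi$ for extensions in $\gamma(\pi)$. The non-modal constructors have their usual meaning, with $(\exists R.\mathsf{Self})^\pi=\{\delta\mid(\delta,\delta)\in R^\pi\}$. Further,

$$(\Box_sC)^\pi=\bigcap_{\pi'\in\sigma(s)}C^{\pi'},\qquad(\Diamond_sC)^\pi=\bigcup_{\pi'\in\sigma(s)}C^{\pi'} .$$

These two sets do not depend on $\pi$, so we also write them with superscript $\mathfrak D$.

The statement $\Box_s[\mu]$ holds if $\mu$ is true at all $\pi\in\sigma(s)$, and $\Diamond_s[\mu]$ holds if it is true at some. A sharpening holds if $\sigma(s_1)\cap\dots\cap\sigma(s_k)\subseteq\sigma(s)$. Models, satisfiability and entailment are defined as usual.

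For an axiom $\alpha$, we have $\mathcal K\models\Box_s[\alpha]$ iff $\mathcal K\cup\{\Diamond_s[\neg\alpha]\}$ is unsatisfiable, and dually for $\Diamond_s[\alpha]$. We therefore concentrate on satisfiability.

### Normalisation

Concept names, $\top$ and $\bot$ are called *basic*.

**Definition 1 (Normal Form).** A KB is in *normal form* if it consists of unnegated sharpenings and statements $\Box_u[\alpha]$, where $\alpha$ has one of the following shapes, with $A,A',B$ basic:

$$A\sqcap A'\sqsubseteq B,\quad A\sqsubseteq\exists R.B,\quad\exists R.A\sqsubseteq B,\quad A\sqsubseteq\exists R.\mathsf{Self},\quad\exists R.\mathsf{Self}\sqsubseteq B,$$

$$A\sqsubseteq\Box_*B,\quad A\sqsubseteq\Diamond_tB,\quad\Box_tA\sqsubseteq B,\quad R\sqsubseteq S,\quad R\circ R'\sqsubseteq S,\quad A(a),\quad R(a,b).$$

We read $A\sqsubseteq B$ as $A\sqcap A\sqsubseteq B$. ◇

**Lemma 1.** *Every KB can be transformed, statement by statement and in linear time, into an equisatisfiable KB in normal form. The transformation preserves chain-freeness.*

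*Proof.* The first phase is that of Gómez Álvarez et al. [2023b]. Below, $v,A,B,R'$ are fresh at each use.

Replace $\Diamond_s[\mu]$ by $v\preceq s$ and $\Box_v[\mu]$, and split boxed conjunctions. Replace $\neg(s_1\cap\dots\cap s_k\preceq s)$ by all $v\preceq s_i$ and, if $s\neq\mathbf 0$, by $v\cap s\preceq\mathbf 0$. Under a box, replace

- $\neg(C\sqsubseteq D)$ by $\top\sqsubseteq\exists R'.A$, $A\sqsubseteq C$ and $A\sqcap D\sqsubseteq\bot$;
- $\neg C(a)$ by $A(a)$ and $A\sqcap C\sqsubseteq\bot$;
- $\neg R(a,b)$ by $A(a)$, $B(b)$ and $A\sqcap\exists R.B\sqsubseteq\bot$;
- $\neg(R_1\circ\dots\circ R_k\sqsubseteq R)$ by $\top\sqsubseteq\exists R'.A$, $A\sqsubseteq\exists R_1.\cdots\exists R_k.B$ and $A\sqcap\exists R.B\sqsubseteq\bot$.

The new statements imply the old ones. Conversely, a model of the old ones is extended by interpreting $v,A,B$ as singletons of witnesses and $R'$ as $\Delta\times\Delta$. Split long role chains using fresh names for their prefixes.

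In the second phase, introduce a fresh name $X_C$ for each occurrence of a non-basic subconcept $C$, and let $X_C=C$ for basic $C$. For a non-modal constructor, add the usual defining inclusions in both directions. For the modalities, add

$$\begin{aligned}
C=\Diamond_tD:&\quad X_C\sqsubseteq\Diamond_tX_D,\quad\Box_t[X_D\sqsubseteq\Box_*X_C];\\
C=\Box_tD:&\quad \Box_tX_D\sqsubseteq X_C,\quad X_C\sqsubseteq\Box_*X_C,\quad\Box_t[X_C\sqsubseteq X_D].
\end{aligned}$$

By induction on concepts, the added statements hold exactly when $X_C^\pi=C^\pi$ for all $C$ and $\pi$. We may thus replace each concept $C$ in the remaining axioms by $X_C$. □

## 3 A Saturation Algorithm for Standpoint $\mathcal{EL}+$

Let $\mathcal K$ be in normal form. We add the tautologies $\bot\sqsubseteq\Box_*\bot$ and $\exists R.\bot\sqsubseteq\bot$ for every role name $R$ in $\mathcal K$. Denote by

- $\mathsf{ST}$ its standpoint names, including $*$;
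- $\mathsf{IN}$ its individual names, with one added if there are none;
- $\mathsf{BC}$ its basic concepts, including $\top$ and $\bot$;
- $\mathsf{DI}$ the pairs $(t,B)$ such that $\Diamond_tB$ occurs in it.

The correctness proofs also apply to any finite enlargement of these sets.

For $t\in\mathsf{ST}$, let $\mathrm{cl}(t)$ be the least set that contains $t$ and $*$, and that contains the right-hand side of a sharpening of $\mathcal K$ whenever it contains all names on its left. Put

$$\mathcal K_t=\{\alpha\mid\Box_u[\alpha]\in\mathcal K,\ u\in\mathrm{cl}(t)\}.$$

In any model, $\sigma(t)\subseteq\sigma(u)$ for all $u\in\mathrm{cl}(t)$. Hence $\mathbf 0\notin\mathrm{cl}(t)$, and $\mathcal K_t$ holds at every $\pi\in\sigma(t)$.

**Definition 2 (Node, View, Point).** A *node* is an individual in $\mathsf{IN}$ or a *prototype* $\langle s,B\rangle\in\mathsf{ST}\times\mathsf{BC}$. The individuals together form one *cluster*, and each prototype forms a cluster by itself. A cluster has the following *views* $w$, each with a standpoint $\mathrm{st}(w)$:

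- $\mathrm{gen}(t)$ for $t\in\mathsf{ST}$, with standpoint $t$;
- $\mathrm{wit}(y,t,B)$ for $y$ in the cluster and $(t,B)\in\mathsf{DI}$, with standpoint $t$;
- if the cluster is $\{\langle s,B\rangle\}$, the view $\mathrm{home}$, with standpoint $s$.

A *point* is a pair $p=(x,w)$ of a node and a view of its cluster. We put $\mathrm{st}(p)=\mathrm{st}(w)$. A *target* of $p$ is a node of the same cluster or a basic concept. For a target $z$, define the point

$$p\cdot z=\begin{cases}(z,w)&\text{if $z$ is a node,}\\(\langle\mathrm{st}(p),z\rangle,\mathrm{home})&\text{if $z$ is a concept.}\end{cases}$$

For a target $z'$ of $p\cdot z$, let $z;z'$ be $z$ if $z$ is a concept and $z'$ is a node, and let it be $z'$ otherwise. Then $z;z'$ is a target of $p$. ◇

Intuitively, $\langle s,B\rangle$ stands for an anonymous element introduced as a $B$ in a precisification of $s$, and $\mathrm{home}$ is that precisification. The view $\mathrm{gen}(t)$ records what holds throughout $t$. The view $\mathrm{wit}(y,t,B)$ is reserved for witnessing $\Diamond_tB$ at $y$, should this become necessary. The exceptional case of $z;z'$ describes a step to an anonymous element followed by a self-loop.

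### The Algorithm

We derive facts $A(p)$, $R(p,z)$ and $\mathrm{All}_B(x)$ by the rules of Figure 1.

| Rule | Axiom in $\mathcal K_{\mathrm{st}(p)}$ | Premises | Conclusion |
|---|---|---|---|
| R0 | none | none | $\top(p)$ and $B(\langle s,B\rangle,\mathrm{home})$ |
| R1 | $A\sqcap A'\sqsubseteq B$ | $A(p),\ A'(p)$ | $B(p)$ |
| R2 | $A\sqsubseteq\exists R.B$ | $A(p)$ | $R(p,B)$ |
| R3 | $\exists R.A\sqsubseteq B$ | $R(p,z),\ A(p\cdot z)$ | $B(p)$ |
| R4 | $A\sqsubseteq\exists R.\mathsf{Self}$ | $A(p)$ | $R(p,x)$ |
| R5 | $\exists R.\mathsf{Self}\sqsubseteq B$ | $R(p,x)$ | $B(p)$ |
| R6 | $A\sqsubseteq\Box_*B$ | $A(p)$ | $\mathrm{All}_B(x)$ |
| R7 | none | $\mathrm{All}_B(x)$ | $B(p)$ |
| R8 | $A\sqsubseteq\Diamond_tB$ | $A(p)$ | $B(x,\mathrm{wit}(x,t,B))$ |
| R9 | $\Box_tA\sqsubseteq B$ | $A(x,\mathrm{gen}(t))$ | $B(p)$ |
| R10 | $R\sqsubseteq S$ | $R(p,z)$ | $S(p,z)$ |
| R11 | $R\circ R'\sqsubseteq S$ | $R(p,z),\ R'(p\cdot z,z')$ | $S(p,z;z')$ |
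| R12 | $A(x)$ or $R(x,b)$, with $x\in\mathsf{IN}$ | none | $A(p)$ or $R(p,b)$, respectively |

*Figure 1: The saturation rules. Here $p=(x,w)$ ranges over all points.*

The algorithm answers "unsatisfiable" if $\mathbf 0\in\mathrm{cl}(t)$ for some $t\in\mathsf{ST}$, or if it derives $\bot(a,w)$ for an individual $a$ and a view $w$. Otherwise it answers "satisfiable".

### Running Time and Correctness

**Theorem 2 (Running Time).** *On a KB of size $n$, the algorithm, including normalisation, runs in time $O(n^6)$. It runs in time $O(n^5)$ on chain-free KBs, and in time $O(n^2)$ on KBs consisting of a fixed chain-free $\mathcal K_0$ and data for it.*

*Proof.* The consequences of a set of propositional definite clauses can be computed in linear time [Dowling and Gallier, 1984]. This gives all sets $\mathrm{cl}(t)$ and $\mathcal K_t$ in time $O(n^2)$. Facts can be indexed by arrays, so it remains to count rule instances.

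There are $O(n^2)$ prototypes with $O(n)$ views each, and $O(n)$ individuals with $O(n^2)$ views. This makes $O(n^3)$ points, each with $O(n)$ targets. An instance of R11 is determined by a point, an axiom and two targets, which gives $O(n^6)$ instances. Any other instance is determined by a point, an axiom or basic concept, and at most one target, which gives $O(n^5)$.

For fixed chain-free $\mathcal K_0$, the sets $\mathsf{BC}$ and $\mathsf{DI}$ and the set of non-assertional axioms have constant size. There are then $O(n^2)$ prototype points with $O(1)$ instances each. The cluster $\mathsf{IN}$ has $O(n)$ views. Without R11, a fact $R((a,w),b)$ with $b\in\mathsf{IN}$ is derivable only if $a=b$ or some role assertion links $a$ to $b$. Omitting all other such facts leaves $O(n)$ instances per view of $\mathsf{IN}$. □

**Theorem 3 (Soundness).** *If the algorithm answers "unsatisfiable", then $\mathcal K$ has no model.*

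*Proof.* Let $\mathfrak D$ be a model. We have already seen that $\mathbf 0\notin\mathrm{cl}(t)$ for all $t$.

A *placement* of a cluster is a map $f$ from its nodes to $\Delta$, with $f(a)=a^{\mathfrak D}$ for individuals and $f(\langle s,B\rangle)\in(\Diamond_sB)^{\mathfrak D}$ for prototypes. Say that $\pi$ *fits* the view $w$ under $f$ if $\pi\in\sigma(\mathrm{st}(w))$ and the following hold:

- if $w$ is the home view of $\langle s,B\rangle$, then $f(\langle s,B\rangle)\in B^\pi$;
- if $w=\mathrm{wit}(y,t,B)$ and $f(y)\in(\Diamond_tB)^{\mathfrak D}$, then $f(y)\in B^\pi$.

Since standpoints are non-empty, every view has a fitting precisification under every placement. Given $f$ and $\pi$, an element $\delta$ *represents* a node $z$ if $\delta=f(z)$. It represents a concept $z$ if $\delta\in z^\pi$.

We show the following by induction on derivations, for every point $p=(x,w)$, every placement $f$ of its cluster and every $\pi$ fitting $w$ under $f$.

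1. If $A(p)$ is derived, then $f(x)\in A^\pi$.
2. If $R(p,z)$ is derived, then $(f(x),\delta)\in R^\pi$ for some $\delta$ representing $z$.
3. If $\mathrm{All}_B(x)$ is derived, then $f(x)\in(\Box_*B)^{\mathfrak D}$.

The axioms of $\mathcal K_{\mathrm{st}(p)}$ hold at $\pi$. This settles R0–R2, R4, R5, R7, R10 and R12 directly.

For R6 and R8, take any $\pi_0$ fitting the view of the premise. Then $f(x)\in A^{\pi_0}$, so $f(x)$ lies in $(\Box_*B)^{\mathfrak D}$ or $(\Diamond_tB)^{\mathfrak D}$, respectively. In the latter case, $f(x)\in B^\pi$ for every $\pi$ fitting $\mathrm{wit}(x,t,B)$.

For R9, every member of $\sigma(t)$ fits $\mathrm{gen}(t)$. The premise therefore gives $f(x)\in(\Box_tA)^{\mathfrak D}$, and so $f(x)\in B^\pi$.

For R3 and R11, let $\delta$ be the element provided by $R(p,z)$. Put $f'=f$ if $z$ is a node, and let $f'$ map $\langle\mathrm{st}(p),z\rangle$ to $\delta$ otherwise. In both cases $f'$ is a placement that sends the node of $p\cdot z$ to $\delta$, and $\pi$ fits the view of $p\cdot z$ under $f'$.

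In R3, the second premise now gives $\delta\in A^\pi$, as required. In R11, it gives $(\delta,\delta')\in R'^\pi$ for some $\delta'$ representing $z'$ under $f'$, so $(f(x),\delta')\in S^\pi$. If $z$ is a concept and $z'$ a node, then $\delta'=\delta$ represents $z$. Otherwise $\delta'$ also represents $z'$ under $f$. Thus $\delta'$ represents $z;z'$.

Finally, $\mathsf{IN}$ has a placement, so claim 1 rules out any derivation of $\bot(a,w)$. □

For the converse we line up one view per element, much as the runs of Gómez Álvarez et al. [2023a] do. Arranging copies of the prototypes in levels prevents unintended self-loops.

**Theorem 4 (Completeness).** *If the algorithm answers "satisfiable", then $\mathcal K$ has a model.*

*Proof.* Call a node *live* if $\bot$ is derived at none of its points. All individuals are live. By $\bot\sqsubseteq\Box_*\bot$, a node that is not live has $\bot$ at all its points. Using $\exists R.\bot\sqsubseteq\bot$, we obtain:

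(†) If $p$ is a point of a live node and $R(p,B)$ is derived for a concept $B$, then $\langle\mathrm{st}(p),B\rangle$ is live.

Let $\Delta$ consist of the individuals, at level $0$, and one copy of every live prototype at each level $1,2,\dots$. Write $\nu(\delta)$ for the node underlying $\delta$.

Let $\Pi$ consist of all pairs $\pi=(s,r)$, where $s\in\mathsf{ST}$ and $r$ assigns to each $\delta$ a view of the cluster of $\nu(\delta)$, subject to three conditions:

- every assigned view has standpoint $s$;
- all individuals receive the same view;
- for each live $\langle s,B\rangle$, infinitely many of its copies receive $\mathrm{home}$.

Put $p_\pi(\delta)=(\nu(\delta),r(\delta))$. We have:

(‡) For every $\delta$ and every view $w$ of its cluster, some $(\mathrm{st}(w),r)\in\Pi$ has $r(\delta)=w$.

Indeed, let $s=\mathrm{st}(w)$. Assign $w$ to $\delta$, and to all individuals if $\delta$ is one. Assign $\mathrm{home}$ to all other copies of prototypes $\langle s,B\rangle$, and $\mathrm{gen}(s)$ to the remaining elements.

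Define $\sigma(u)=\{(s,r)\in\Pi\mid u\in\mathrm{cl}(s)\}$. For standpoint names these sets are non-empty by (‡), and $\sigma(*)=\Pi$. All sharpenings hold, because each $\mathrm{cl}(s)$ is closed under them and omits $\mathbf 0$.

Interpret individuals by themselves, and let $\delta\in A^\pi$ iff $A(p_\pi(\delta))$ is derived. This equivalence is also correct for $\top$ and $\bot$.

For a target $z$ of $p_\pi(\delta)$, call $\delta'$ a *$z$-successor* of $\delta$ in $\pi$ in each of these cases:

- $\delta$ and $z$ are individuals, and $\delta'=z$;
- $z=\nu(\delta)$ is a prototype, and $\delta'=\delta$;
- $z$ is a concept, $\delta'$ has a higher level than $\delta$, and $p_\pi(\delta')=p_\pi(\delta)\cdot z$.

Let $(\delta,\delta')\in R^\pi$ iff $\delta'$ is a $z$-successor of $\delta$ for some derived fact $R(p_\pi(\delta),z)$. Successors have three properties.

(a) Every $z$-successor $\delta'$ of $\delta$ satisfies $p_\pi(\delta')=p_\pi(\delta)\cdot z$.

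(b) An element $\delta$ is its own $z$-successor iff $z=\nu(\delta)$.

(c) A $z'$-successor of a $z$-successor of $\delta$ is a $(z;z')$-successor of $\delta$.

Property (a) uses that individuals share their view, and (b) uses the levels. For (c), suppose first that $z'$ is a concept. Then the level rises overall, and the final point is $(\langle s,z'\rangle,\mathrm{home})$, where $\pi=(s,r)$. If $z'$ is a node, then either all three elements are individuals or the second step is a loop. The claim holds in each case.

Now let $\Box_u[\alpha]\in\mathcal K$ and $\pi=(s,r)\in\sigma(u)$. Then $\alpha\in\mathcal K_s$, so its rule is available at every $p_\pi(\delta)$. We check that $\alpha$ holds at $\pi$.

- Conjunctions, simple role inclusions and assertions hold by R1, R10 and R12.
- $A\sqsubseteq\exists R.B$ holds by R2 and (†), since $\langle s,B\rangle$ has copies in the home view at arbitrarily high levels.
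- $\exists R.A\sqsubseteq B$ holds by R3 and (a).
- The axioms with $\mathsf{Self}$ hold by R4, R5 and (b).
- Role chains hold by R11, (a) and (c).
- $A\sqsubseteq\Box_*B$ holds by R6 and R7.
- $A\sqsubseteq\Diamond_tB$ holds by R8, applying (‡) to $\mathrm{wit}(\nu(\delta),t,B)$.
- For $\Box_tA\sqsubseteq B$, let $\delta\in(\Box_tA)^\pi$. By (‡), some precisification in $\sigma(t)$ gives $\delta$ the view $\mathrm{gen}(t)$. Hence $A(\nu(\delta),\mathrm{gen}(t))$ is derived, and R9 yields $\delta\in B^\pi$. □

Lemma 1 and Theorems 2–4 give our main upper bound.

**Theorem 5.** *Satisfiability of $\mathbb S_{\mathcal{EL}+}$ KBs of size $n$ is decidable in time $O(n^6)$. For chain-free KBs, and in particular for $\mathbb S_{\mathcal{EL}}$, it is decidable in time $O(n^5)$. For a fixed chain-free KB with varying data, it is decidable in time $O(n^2)$.*

## 4 Limits of Rule-Based Reasoning

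We next show that no other choice of saturation rules lowers these exponents.

**Definition 3 (Rule System).** Let $\mathcal K_0\subseteq\mathcal U$ be KBs, with $\mathcal K_0=\emptyset$ unless stated otherwise. A *rule system* for $\mathcal U$ over $\mathcal K_0$ is a set $\mathcal R$ of propositional definite clauses with at most two premises each. Its atoms include the statements of $\mathcal U$ and an atom $\mathsf{unsat}$. For all $\mathcal K_0\subseteq\mathcal K\subseteq\mathcal U$, we require that $\mathsf{unsat}$ is derivable from $\mathcal R\cup\mathcal K$ iff $\mathcal K$ is unsatisfiable.

A clause *fires* on $\mathcal K$ if all its premises are derivable. The *cost* of $\mathcal R$ on $\mathcal K$ is the number of clauses that fire. ◇

The auxiliary atoms are arbitrary and need not be formulas of the logic. For example, take any positive Datalog program that decides unsatisfiability from a statement-by-statement encoding of the KB of polynomial size. Split its rules into binary joins and ground them over the constants needed for $\mathcal U$. Together with clauses for the encoding, this is a rule system with polynomially many atoms. Its cost counts the input facts and the intermediate join results, known as prefix firings [McAllester, 2002]. The definition does not cover procedures that test for the absence of a fact or use algebraic operations.

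### Encoding Cliques

Let $G$ be a graph on $\{1,\dots,N\}$ with edge set $E$. Call two edges *compatible* if they are disjoint and their endpoints form a 4-clique. Then $G$ has a $2d$-clique iff it has $d$ pairwise compatible edges.

**Lemma 6.** *For each $d\in\{2,5,6\}$ there are a KB $\mathcal K_0$ and KBs $\mathcal K^{(p)}$ of constant size, one for each pair $p$ of vertices, such that*

$$\mathcal K_G=\mathcal K_0\cup\bigcup_{p\in E}\mathcal K^{(p)}$$

*is unsatisfiable iff $G$ has a $2d$-clique. For $d=5$ these KBs are in $\mathbb S_{\mathcal{EL}}$, for $d=6$ they are in $\mathbb S_{\mathcal{EL}+}$, and in both cases $\mathcal K_0=\emptyset$. For $d=2$, $\mathcal K_0$ is a fixed $\mathbb S_{\mathcal{EL}}$ KB and each $\mathcal K^{(p)}$ is data for it.*

*Proof.* Write $p=\{u,v\}$ with $u<v$.

*Case $d=5$.* For $i\in\{1,\dots,5\}$ and $e\in\{1,2\}$, put into $\mathcal K^{(p)}$ the axioms

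$$\begin{gathered}
P^i_p\sqsubseteq X^{i,1}_u\sqcap X^{i,2}_v,\qquad X^{i,e}_u\sqsubseteq Y^{i,e}_v,\qquad X^{i,e}_v\sqsubseteq Y^{i,e}_u,\\
Y^{i,1}_u\sqcap Y^{i,2}_u\sqcap Y^{i,1}_v\sqcap Y^{i,2}_v\sqsubseteq F^i_p .
\end{gathered}\tag{1}$$

Read $P^i_p$ as "the $i$-th chosen edge is $p$". Closing $P^i_p$ under the axioms (1) of $\mathcal K_G$ yields $F^i_q$ exactly for the edges $q$ compatible with $p$. Add

$$\Box_{s_p}[\top\sqsubseteq P^3_p],\qquad\top\sqsubseteq\exists R.(\mathit{New}\sqcap\Box_*P^2_p),\qquad\mathit{New}\sqcap P^3_p\sqsubseteq\Box_*P^1_p,\tag{2}$$

$$P^2_p\sqcap F^1_p\sqsubseteq O,\qquad O\sqcap P^3_p\sqcap F^1_p\sqcap F^2_p\sqsubseteq O',\qquad O'\sqcap F^1_p\sqcap F^2_p\sqcap F^3_p\sqsubseteq C_p,\tag{3}$$

$$C_p\sqsubseteq\exists S.P^4_p,\tag{4}$$

$$C_p\sqcap\exists S.F^4_p\sqsubseteq\bot.\tag{5}$$

Suppose $p_1,\dots,p_5$ are pairwise compatible and $\mathcal K_G$ has a model. Applying (2) in a precisification of $s_{p_1}$ gives an element $\delta$ in $\Box_*P^1_{p_1}\sqcap\Box_*P^2_{p_2}$. In a precisification of $s_{p_3}$, it belongs to $C_{p_4}$ and $C_{p_5}$ by (1)–(3). By (4), it has an $S$-successor in $P^4_{p_4}$, and hence in $F^4_{p_5}$. This contradicts (5).

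Conversely, suppose $G$ has no 10-clique. We may assume $E\ne\emptyset$. Take $\Pi=E$, $\sigma(s_p)=\{p\}$ and $\Delta=E^2\uplus E$. In precisification $p_3$:

- put every element into $P^3_{p_3}$;
- put $(p_1,p_2)$ into $P^1_{p_1}$ and $P^2_{p_2}$, and into $\mathit{New}$ iff $p_1=p_3$;
- put each $p\in E$ into $P^4_p$.

Close under (1) and (3). Interpret $R$ as $\Delta\times\Delta$, and let $S$ link the members of $C_p$ to the element $p$. Then (1)–(4) hold. Moreover, $C_q$ holds only at pairs $(p_1,p_2)$ for which $p_1,p_2,p_3,q$ are pairwise compatible. A violation of (5) would therefore give five pairwise compatible edges.

*Case $d=6$.* Replace (5) by

$$\begin{gathered}
F^4_p\sqsubseteq\exists S'.P^5_p,\qquad Z\sqsubseteq\exists L_p.\mathsf{Self}\quad\text{for }Z\in\{C_p,F^4_p,F^5_p\},\\
L_p\circ S\circ L_p\circ S'\circ L_p\sqsubseteq U,\qquad C_p\sqcap\exists U.P^5_p\sqsubseteq\bot .
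\end{gathered}$$

Given pairwise compatible $p_1,\dots,p_6$, the element $\delta$ above lies in $C_{p_4}$, $C_{p_5}$ and $C_{p_6}$. It has an $S$-successor in $P^4_{p_4}$, which has an $S'$-successor in $P^5_{p_5}$. All three elements carry an $L_{p_6}$-loop. Thus $\delta$ lies in $C_{p_5}\sqcap\exists U.P^5_{p_5}$, a contradiction.

If there is no 12-clique, extend the structure above by an element $\hat p$ for each $p\in E$. In precisification $p_3$, put it into $P^5_p$ and $P^3_{p_3}$, and close under (1). Let $S'$ link the members of $F^4_p$ to $\hat p$. Give $L_p$ and $U$ the least extensions required.

The concepts $C_q$, $F^4_q$ and $F^5_q$ hold only on $E^2$, on $E$ and on the new elements, respectively. So a $U$-edge from $\delta$ to $\hat p_5$ yields edges $p_4,p_6$ such that $\delta$ lies in $C_{p_4}\sqcap C_{p_6}$ and $p_4,p_5,p_6$ are pairwise compatible. If $\delta$ also lay in $C_{p_5}$, we would have a 12-clique. Hence the structure is a model.

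*Case $d=2$.* Let $\mathcal K_0$ consist of

$$\top\sqsubseteq\Diamond_*M,\qquad\exists J.\exists I_1.M\sqcap\exists J.\exists I_2.M\sqsubseteq Y,\qquad\exists H_1.Y\sqcap\exists H_2.Y\sqsubseteq\bot .$$

Let $\mathcal K^{(p)}$ assert $H_1(a_p,a_u)$, $H_2(a_p,a_v)$, $I_1(a_u,a_p)$, $I_2(a_v,a_p)$, $J(a_u,a_v)$ and $J(a_v,a_u)$.

If $p$ and $q$ are compatible, take a precisification in which $a_p$ lies in $M$. There, both endpoints of $q$ lie in $Y$, so $a_q$ violates the last axiom.

Otherwise, take the individuals for vertices and edges as the domain, and interpret the roles as asserted. Use one precisification with $M=\{\delta\}$ for each element $\delta$, and make $Y$ minimal. Then $Y$ is empty or consists of the common neighbours of the endpoints of one edge. No edge has both endpoints in $Y$, so we have a model. □

### Counting Inferences

A *sunflower* is a family of distinct sets whose pairwise intersections all equal one set, its *kernel*. Any family of more than $j!\,(r-1)^j$ sets of size $j$ contains a sunflower with $r$ members [Erdős and Rado, 1960].

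The next proof uses the sunflower closure and random colourings of the approximation method. Its last step adds the observation that each clause found by this method fires with constant probability on a clique-free graph.

**Lemma 7.** *Fix $k\ge3$ and $c$. Let $\mathcal R$ be a set of definite clauses with at most two premises each, over at most $N^c$ atoms. Let these atoms include a goal $g$ and all pairs of vertices from $\{1,\dots,N\}$. Suppose that, for every graph $G$ on these vertices, $g$ is derivable from the edges of $G$ iff $G$ has a $k$-clique. Then $\Omega(N^k/(\log N)^{2k})$ clauses fire on some graph without a $k$-clique.*

*Proof.* Let $N$ be large. Colour the vertices independently and uniformly with $k-1$ colours. Let $G_\chi$ join the vertices that receive different colours under the colouring $\chi$. This graph has no $k$-clique.

Call a vertex set *small* if it has fewer than $k$ members, and *rainbow* if its colours are distinct. Any prescribed colouring of at most $k$ vertices occurs with probability at least $\eta=(k-1)^{-k}$. Put $r=\lceil(c+k)\eta^{-1}\ln N\rceil$.

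Assign to the atoms $q$ the least families $\mathcal F_q$ of small sets satisfying the following conditions.

1. If $q$ is the pair $\{u,v\}$, then $\{u,v\}\in\mathcal F_q$.
2. Each $\mathcal F_q$ is closed under small supersets.
3. A small set that lies in the families of all premises of a clause lies in the family of its conclusion.
4. If $\mathcal F_q$ contains a sunflower with $r$ members, it contains the kernel.

Generate the families by adding one set at a time. This takes $O(N^{c+k-1})$ steps. Call $\chi$ *bad* if, at some step of type 4, the kernel is rainbow but no member of the sunflower is.

Given a rainbow colouring of the kernel, the members are rainbow independently, each with probability at least $\eta$. So $\chi$ is bad with probability at most

$$O(N^{c+k-1})\,(1-\eta)^r=O(1/N),$$

which is below $\eta/2$. Induction on the steps gives:

(∗) If $\chi$ is not bad and $\mathcal F_q$ has a rainbow member, then $q$ is derivable from $G_\chi$.

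A fixed small set is rainbow with probability at least $\eta$, and $g$ is never derivable from $G_\chi$. Hence $\mathcal F_g=\emptyset$. By condition 4, the inclusion-minimal members of any $\mathcal F_q$ contain no sunflower with $r$ members. There are thus at most $M=k!\,r^k$ of them.

Now fix a set $Q$ of $k$ vertices. Call an atom $q$ *covered* if $\mathcal F_q$ contains a subset of $Q$. All pairs inside $Q$ are covered. The goal is derivable from these pairs, but is not covered. So we can choose a clause whose premises are all covered and whose conclusion is not.

For each premise, take a minimal member of its family contained in $Q$. The union of these sets is not small, since conditions 2 and 3 would otherwise cover the conclusion. The clause therefore has two premises, and the chosen small sets satisfy $X_1\cup X_2=Q$. It follows that one clause is chosen for at most $M^2$ sets $Q$. Altogether, at least $\binom Nk/M^2$ distinct clauses are chosen.

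Consider a chosen clause with its sets $X_1,X_2,Q$. Pick $v_1\in Q\setminus X_1$ and $v_2\in Q\setminus X_2$. These vertices are distinct, as $X_1\cup X_2=Q$. Give both the same colour, and give the other $k-2$ vertices of $Q$ the remaining colours, one each. This makes $X_1$ and $X_2$ rainbow. By (∗), the clause fires on $G_\chi$ with probability at least $\eta/2$.

By linearity of expectation, at least $\frac\eta2\binom Nk/M^2$ clauses fire on some $G_\chi$. □

**Theorem 8 (Optimality for Rule Systems).** *Let $d=5$ for $\mathbb S_{\mathcal{EL}}$ and for chain-free $\mathbb S_{\mathcal{EL}+}$, and let $d=6$ for $\mathbb S_{\mathcal{EL}+}$. Let $d=2$ for the fixed KB $\mathcal K_0$ of Lemma 6 with varying data, taking rule systems over $\mathcal K_0$. For each of these classes:*

1. *Every KB $\mathcal U$ of size $n$ has a rule system with $O(n^d)$ clauses.*
2. *There are KBs $\mathcal U_N$ of size $n=\Theta(N^2)$ such that, for each fixed $c$, every rule system for $\mathcal U_N$ with at most $n^c$ atoms has cost $\Omega(n^d/(\log n)^{4d})$ on some satisfiable $\mathcal K$ with $\mathcal K_0\subseteq\mathcal K\subseteq\mathcal U_N$.*

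*Proof.* For part 1, instantiate Figure 1 for the normal form of $\mathcal U$, as in Theorem 2. Use $O(n^2)$ further clauses to derive, from the statements present, their normal forms and the atoms "$u\in\mathrm{cl}(t)$" and "$\alpha\in\mathcal K_t$". Make the axiom condition of each rule an additional premise, and let the algorithm's rejection conditions imply $\mathsf{unsat}$. Splitting clauses into two-premise clauses costs a constant factor. Theorems 3 and 4 give correctness.

For part 2, let $\mathcal U_N$ be the KB of Lemma 6 for the complete graph. Extend the given rule system by the facts $\mathcal K_0$ and by the $O(N^2)$ clauses $p\to\varphi$ for $\varphi\in\mathcal K^{(p)}$, where the pairs $p$ are fresh atoms. The result derives $\mathsf{unsat}$ from $G$ iff $G$ has a $2d$-clique.

Lemma 7 gives a graph $G$ without a $2d$-clique on which $\Omega(N^{2d}/(\log N)^{4d})$ clauses fire. Then $\mathcal K_G$ is satisfiable, and all but $O(N^2)$ of these clauses belong to the original system and fire on $\mathcal K_G$. □

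## 5 A Lower Bound for All Deterministic Algorithms

We now drop the restriction to rule systems. A KB of size $n$ can store about $n$ bits at each of $n^2$ anonymous elements. We show that this suffices to simulate almost $n^3$ steps of a RAM.

**Definition 4 (Cube Program).** A *cube program* of dimension $m$ has unary predicates over *positions* $\xi\in\{0,1\}^m$. Its rules have the forms

$$\xi_i=\beta\to Q(\xi),\qquad P(\xi)\wedge P'(\xi)\to Q(\xi),\qquad P(\xi\oplus v)\to Q(\xi).$$

Here $\xi$ is a variable, $\oplus$ is bitwise exclusive or, and the index $i$, the bit $\beta$ and the *mask* $v\in\{0,1\}^m$ are constants. The program *accepts* if $\mathit{Goal}(\xi)$ is derivable for some $\xi$. ◇

### From Cube Programs to Knowledge Bases

**Lemma 9.** *For a cube program of dimension $3\ell$ with $h\ge1$ rules, one can construct in time $2^\ell\,\mathrm{poly}(h,\ell)$ an $\mathbb S_{\mathcal{EL}}$ KB of size $O(2^\ell h)$ that is unsatisfiable iff the program accepts.*

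*Proof.* Let $I=\{0,1\}^\ell$, and write positions as $(x,y,z)\in I^3$. We use standpoints $s_x$, concept names $X_x$ and $Y_y$, and a concept name $P_z$ for each predicate $P$ and $z\in I$. Abbreviate $B_y=\mathit{New}\sqcap\Box_*Y_y$. Each axiom scheme below has a single parameter ranging over $I$, which gives the size bound. Start with

$$\top\sqsubseteq\exists R.B_y,\qquad\Box_{s_x}[\mathit{New}\sqsubseteq\Box_*X_x],\qquad\mathit{Goal}_z\sqsubseteq\bot .\tag{6}$$

Translate the rules as follows, with fresh $H$ and $S$ for each rule.

- For a test of a bit of $x$, add $X_x\sqsubseteq H$ for the $x$ passing the test, and $H\sqsubseteq Q_z$ for all $z$. Treat a bit of $y$ likewise. For a bit of $z$, add $\top\sqsubseteq Q_z$ for the $z$ passing the test.
- For a conjunction, add $P_z\sqcap P'_z\sqsubseteq Q_z$.
- For a rule with mask $(v_1,v_2,v_3)$, add

$$\Box_{s_x}[X_{x\oplus v_1}\sqsubseteq H],\qquad H\sqcap Y_{y\oplus v_2}\sqsubseteq\exists S.B_y,\qquad\exists S.P_{z\oplus v_3}\sqsubseteq\Box_*Q_z .$$

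In a model, say that $\delta$ has *type* $(x,y)$ if it lies in $\Box_*X_x\sqcap\Box_*Y_y$. By (6), every type occurs. We claim that if $Q(x,y,z)$ is derivable, then every element of type $(x,y)$ lies in $\Box_*Q_z$.

We use induction on derivations. The first two rule forms are immediate. For the third, take a precisification of $s_{x\oplus v_1}$. There, an element $\delta$ of type $(x,y)$ lies in $H$ and has an $S$-successor in $B_{y\oplus v_2}$. This successor has type $(x\oplus v_1,y\oplus v_2)$, so it lies in $P_{z\oplus v_3}$ by induction. Hence $\delta$ lies in $\Box_*Q_z$. By the claim and (6), an accepting program yields an unsatisfiable KB.

If the program does not accept, take $\Delta=I^2$, $\Pi=I$ and $\sigma(s_x)=\{x\}$, and interpret $R$ as $\Delta\times\Delta$. In precisification $\pi$, put $(x,y)$ into $X_x$ and $Y_y$, into $\mathit{New}$ iff $\pi=x$, and into $P_z$ iff $P(x,y,z)$ is derivable. For a bit test, $H$ holds of the elements that pass it. For a masked rule, $H$ holds of $(x,y)$ iff $\pi=x\oplus v_1$, and $S$ links each such element to $(\pi,y\oplus v_2)$ only. This structure satisfies all the axioms. □

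### From RAMs to Cube Programs

A RAM chooses its addresses adaptively, whereas a cube program has fixed wiring. We route read-once memory requests through a network with cycles, an idea taken from tri-state circuits [Heath et al., 2023]. The routing step is the standard packing procedure for butterfly networks [Leighton, 1992].

**Lemma 10.** *Let $L$ be decided by a deterministic RAM with $O(N)$-bit words in time $2^{3N}\mathrm{poly}(N)$ on inputs of length $N$. From such an input $w$, one can compute in polynomial time a cube program that accepts iff $w\in L$. Its dimension is $m=3N+O(\log N)$ and is divisible by 3.*

*Proof.* All records, registers and Boolean circuits below have size $\mathrm{poly}(N)$, and the circuits are constructible in polynomial time. We identify positions with the numbers $0,\dots,2^m-1$.

*Step 1: reading each record once.* Store the memory in a binary trie of depth $O(N)$, with null pointers for untouched subtrees. Trie nodes are never modified. Each node is named by the step at which it is created.

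To access a cell, follow its path from the root, copying one node per step into the processor state. Then create a new version of the entire path, bottom-up and one node per step. Do this for reads as well as writes. The old path is unreachable from the new root, so no node is read twice. Each access takes $O(N)$ steps. The input $w$ is part of the initial processor state.

Pad the computation with idle steps to length $2^m$, for $m$ as in the statement. Let the *record* $\rho_t$ contain $t$, the processor state and the node created at step $t$, if any. Then:

- $\rho_0$ is known;
- a circuit computes from $\rho_t$ an address $a_t\le t$, or the value "none";
- the addresses other than "none" are pairwise distinct;
- a circuit computes $\rho_{t+1}$ from $\rho_t$ and, if there is an address, $\rho_{a_t}$.

*Step 2: registers.* Give every position the same polynomial number of initially empty registers. An *instruction* specifies at most two source registers, a target register, a mask $v$ and a circuit with a distinguished guard output. It is enabled at $\xi$ when its sources there are filled and the circuit, applied to $\xi$ and their contents, sets the guard to 1. It then writes the other outputs to the target register at $\xi\oplus v$.

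Suppose that exhaustive execution never writes different values to one register. Then a cube program of polynomial size simulates any polynomial number of instructions, as follows.

Use two predicates for each register bit and each wire, one per truth value, and a predicate "filled" for each register. Rules of the first form supply the bits of $\xi$ and the constants. Rules of the second form implement the truth tables of the gates. They also conjoin each output with the guard and with the "filled" predicates of the sources. Rules of the third form move these outputs, and a "filled" flag, to the target. By induction, the derivable register facts are exactly those describing the final register contents.

Writing to $\xi+1$ is possible too, since $\xi+1=\xi\oplus v$ for one of $m$ masks, which guards can select.

*Step 3: routing.* Position $t$ will hold $\rho_t$. If $a_t$ is an address, it issues a *request* for $\rho_{a_t}$. A *$j$-block* is a maximal set of positions that agree outside the lowest $j$ bits.

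A request passes through stages $m,m-1,\dots,0$, each with its own registers. At stage $m$, it is at position $t$. At stage $j<m$, it is in the $j$-block containing $a_t$. Its offset in that block is the number of earlier requests whose address lies in the block. Since addresses are distinct, this offset is below $2^j$. In particular, the request is at $a_t$ at stage $0$.

A step without an address places a dummy at stage $m$, which goes no further. At every stage, the entries in a block therefore occupy an initial segment of it, in order of issue.

To leave stage $j\ge1$, a request must know how many earlier requests in its block share its value $\beta$ of address bit $j-1$. For this we use a counter register at each position and stage. The first position of each $j$-block starts with the pair $(0,0)$. Once a position has both its counter and its entry, it passes the counter to the next position of the block, if any. It increments component $\beta$ for a request and changes nothing for a dummy. Thus each request learns its destination from earlier steps alone.

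The request moves there by correcting bits $0,\dots,j-1$ of its position, in this order. It uses a separate register for each $j$, each $\beta$ and each number of corrected bits. It stays in its $j$-block throughout.

No two requests collide. Indeed, consider two requests in the same block with the same $\beta$, whose destinations differ by $e>0$. Their starting positions differ by at least $e$. Suppose they meet after $i$ corrections. Then their destinations agree on the lowest $i$ bits, so $e\ge2^i$. Their starting positions agree on all other bits, so these differ by less than $2^i$. This is a contradiction.

Each request carries a log of its route. At $a_t$ it finds $\rho_{a_t}$, which is already present because $a_t\le t$. This record returns along the reversed route, in a second copy of the registers, and again there are no collisions. Position $t$ then writes $\rho_{t+1}$ to position $t+1$, unless $t$ is the last position. If there was no request, it does so at once.

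Start by writing $\rho_0$ at position $0$ and initialising the counters. Induction on $t$ shows that exactly the writes described above take place. No register receives different values, so Step 2 applies. Finally, let an accepting record imply $\mathit{Goal}$. □

**Theorem 11.** *There is no $\varepsilon>0$ for which a deterministic word RAM decides satisfiability of $\mathbb S_{\mathcal{EL}}$ KBs of size $n$ in time $O(n^{3-\varepsilon})$. This holds even without individuals, diamonds and sharpenings.*

*Proof.* The time hierarchy theorem for RAMs [Cook and Reckhow, 1973] gives a language $L$ that is decidable in time $2^{3N}\mathrm{poly}(N)$ but not in time $O(2^{(3-\delta)N})$ for any $\delta>0$. This statement transfers from their logarithmic-cost machines to RAMs with $O(N)$-bit words, since at these running times the two models simulate each other with $\mathrm{poly}(N)$ overhead.

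Lemmas 9 and 10 reduce $L$, in time $2^N\mathrm{poly}(N)$, to unsatisfiability of KBs of the stated form and of size $2^N\mathrm{poly}(N)$. An algorithm running in time $O(n^{3-\varepsilon})$, where we may assume $\varepsilon<1$, would decide $L$ in time $2^{(3-\varepsilon)N}\mathrm{poly}(N)$. This contradicts the choice of $L$. □

## 6 Conclusion and Future Work

We have shown that satisfiability takes time $O(n^5)$ in Standpoint $\mathcal{EL}$ and $O(n^6)$ in Standpoint $\mathcal{EL}+$. Rule systems with polynomially many atoms cannot improve either bound by more than a polylogarithmic factor.

For unrestricted deterministic algorithms, our bounds do not meet. The exponent lies between 3 and 5 for $\mathbb S_{\mathcal{EL}}$, and between 3 and 6 for $\mathbb S_{\mathcal{EL}+}$. By Lemma 6, lowering either upper exponent would also detect cliques polynomially faster than exhaustive search. Fast matrix multiplication does this for cliques, so it is a natural tool to try.

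Our sextic lower bound uses role chains together with self-loops. We leave open whether role chains alone force the sixth power for rule systems.
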